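# Reconstruction Bounds for 3D Point Cloud Autoencoders via First-Hit Coding

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the reconstruction bound of Chen, Duan, Yang, Li, Feng and Tian: a point cloud in the unit cube can be encoded by $C$ numbers and decoded to $C$ points with augmented Chamfer error at most $\sqrt3/(2\sqrt[3]{C})$. The original proof records voxel occupancies and takes $C$ to be a perfect cube. For the same code lengths, we let each output point run along a fixed sequence and stop when it first comes close to the input. One half of the bound then holds by definition, the other takes one sentence, and the output always has exactly $C$ distinct points. A separate argument settles the code lengths that the original proof does not treat: the bound fails for $C=2$ and holds for every other $C$.

## I. Introduction

A point cloud autoencoder compresses a finite subset of $\mathbb R^3$ to a short code and reconstructs a nearby set from it. The main theorem of Chen et al. [1, Theorem 1] bounds the worst-case error in terms of the code length $C$.

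The proof in [1] divides the cube into $C=K^3$ voxels and attaches a soft indicator function to each. It pools the indicators over the input, tests which pooled values equal one, and outputs a proxy point for each occupied voxel. Both directions of the error are then estimated from the voxel geometry. This yields only as many points as there are occupied voxels, whereas the theorem asks for $C$. The network in [1, Corollary 1] fills the remaining positions with copies of an input point, using three extra code entries and five layers.

We avoid the distinction between occupied and empty voxels. Every output point follows the same stopping rule, and the code is the list of stopping times. The only geometric fact retained from [1] is the covering radius of the cubic grid.

The contributions of this paper are:

- a proof of the bound, for all code lengths treated in [1], that needs no partition, indicator functions or filling step (Theorem 1);
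- a single formula realizing the decoder as a folding module, with no extra code entries (Corollary 1); and
- a determination of all code lengths for which the bound is true (Theorem 2).

The first two items are the simplification. The third is included because the statement in [1] does not mention the restriction $C=K^3$ made in its proof. It is longer, has no counterpart in [1], and is not used for the first two.

## II. Related Works

### A. Point Cloud Representations

The closest work is [1], and we know of no other proof of its bound. Its pooled occupancy code resembles the one in the approximation theorem for PointNet [2]. Basis point sets [3] instead record the distances from fixed points to the cloud. FoldingNet [4] introduced the folding decoder and used lattice nodes as selector gates, as we do in Corollary 1.

### B. Selection and Hashing

Approximating a set by the nearby points of a finite net is a textbook argument. Choosing the first term of a dense sequence that lies near a set is familiar from the selection theorem of Kuratowski and Ryll-Nardzewski [5]. Recording a first index in each of several disjoint lists is the idea of one permutation hashing [6]. Our proof combines these three ideas by starting the sequences at the points of a net.

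### C. Quantization

For general $C$ we bound worst-case error by averaging over random codebooks, a standard method. Ben-Basat, Mitzenmacher and Vargaftik [7] study it for two points in an interval. Their value $1/20$ for one shared random bit is the case $k=2$ of (4) below. None of our proofs relies on a cited result.

## III. Problem Formulation

Let $\mathcal X_n$ be the family of subsets of $[0,1]^3$ with exactly $n\ge1$ points. An encoder is a map $\Psi:\mathcal X_N\to\mathbb R^C$, and a decoder is a map $\Phi:\mathbb R^C\to\mathcal X_C$. As in [1], neither is required to be continuous. Our codes have nonnegative integer entries, and our decoders read any other entry as $0$.

Write $\operatorname{dist}(x,S)=\min_{y\in S}\|x-y\|$, with the Euclidean norm. The augmented Chamfer distance is

$$
d(S,T)=\max\Big\{\frac1{|S|}\sum_{x\in S}\operatorname{dist}(x,T),\ \frac1{|T|}\sum_{t\in T}\operatorname{dist}(t,S)\Big\}.\tag{1}
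$$

The bound to be proved is

$$
d\big(S,\Phi(\Psi(S))\big)\le r:=\frac{\sqrt3}{2\sqrt[3]{C}}\qquad\text{for all }S\in\mathcal X_N.\tag{2}
$$

## IV. Theoretical Analysis

### A. Reconstruction error

**Theorem 1** (Chen et al. [1]). *Let $C=K^3$ for a positive integer $K$. For every $N$, some encoder and decoder satisfy (2).*

*Proof.* Let $q_1,\dots,q_C$ be the points with all coordinates in $\{\frac1{2K},\frac3{2K},\dots,\frac{2K-1}{2K}\}$. Rounding coordinates shows that every point of the cube is within $\sqrt3/(2K)=r$ of some $q_m$.

Extend these points to $C$ disjoint sequences $p_{m,0}=q_m,\ p_{m,1},\ p_{m,2},\dots$, each dense in the cube. (For instance, let the $m$th continue through the points of $\mathbb Q^3+(m\sqrt2,0,0)$ in the cube.) Define

$$
\Psi(S)_m=\min\{n:\operatorname{dist}(p_{m,n},S)\le r\},\qquad
\Phi(c)=\{p_{1,c_1},\dots,p_{C,c_C}\}.\tag{3}
$$

The minimum exists by density, and the $C$ output points are distinct by disjointness.

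Every output point is within $r$ of $S$ by definition. Conversely, every $x\in S$ is within $r$ of some $q_m$, so $\Psi(S)_m=0$ and $q_m$ is an output point. Hence every distance averaged in (1) is at most $r$. ∎

The proof bounds the Hausdorff distance, which is at least $d$, and the construction does not depend on $N$. It also keeps the pooling and folding structure used in [1].

**Corollary 1.** *The encoder (3) is a pointwise feature map followed by max-pooling and a change of sign. Given distinct nodes $z_1,\dots,z_C\in\mathbb Z^2$, there is a ReLU network $f$ with two hidden layers such that $\Phi(c)=\{f(z_1,c),\dots,f(z_C,c)\}$ for every code $c=\Psi(S)$.*

*Proof.* Coordinatewise, $\Psi(S)=-\max_{x\in S}\big(-\Psi(\{x\})\big)$. By compactness, finitely many open $r$-balls centered on each sequence cover the cube. All code entries are therefore at most some $B$ depending only on $C$. Put

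$$
f(z,c)=\sum_{m=1}^C\sum_{n=0}^B p_{m,n}\operatorname{ReLU}\big(1-|c_m-n|-\|z-z_m\|_1\big).
$$

At $z=z_m$ only the term $(m,c_m)$ survives. The absolute values form the first hidden layer, since $|t|=\operatorname{ReLU}(t)+\operatorname{ReLU}(-t)$. ∎

Like the construction in [1], ours contains a hard threshold. Here it lies in the pointwise feature map rather than in the decoder.

### B. Other code lengths

**Theorem 2.** *If $C\ne2$, then for every $N$ some encoder and decoder satisfy (2). If $C=2$ and $N=8$, none do.*

We need two lemmas. The first moves a cluster center close to its cluster at a controlled cost. For $\rho>0$ and $u\ge0$, let

$$
\varphi_\rho(u)=u+\frac{\max(u-\rho,0)^2}{2\rho}.
$$

This function is convex and increasing. It satisfies $u\le\varphi_\rho(u)\le (u^2+\rho^2)/(2\rho)$, with equality on the right when $u\ge\rho$.

**Lemma 1.** *Let a cube contain a point $p$ and a finite nonempty set $A$. For every $\rho>0$, it contains a point $t$ with*

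$$
\operatorname{dist}(t,A)\le\rho,\qquad \sum_{x\in A}\|x-t\|\le\sum_{x\in A}\varphi_\rho(\|x-p\|).
$$

*Proof.* If $\operatorname{dist}(p,A)\le\rho$, take $t=p$. Otherwise let $\mathbb E$ denote the average over $x\in A$, and put $\mu=\mathbb Ex$ and $s^2=\mathbb E\|x-\mu\|^2$. Some point of $A$ is within $s$ of $\mu$. Moving from $\mu$ toward it gives a point $t$ within $\rho$ of $A$, with

$$
\|t-\mu\|\le\max(s-\rho,0)\le\frac{|s^2-\rho^2|}{2\rho}.
$$

Thus $\mathbb E\|x-t\|^2=s^2+\|t-\mu\|^2\le\big((s^2+\rho^2)/(2\rho)\big)^2$. By Cauchy–Schwarz,

$$
\mathbb E\|x-t\|\le\frac{s^2+\rho^2}{2\rho}\le\frac{\mathbb E\|x-p\|^2+\rho^2}{2\rho}=\mathbb E\,\varphi_\rho(\|x-p\|).\qquad∎
$$

**Lemma 2.** *For $C\ge4$ there are $\sigma\in(0,r)$ and a random set $Q\subset[0,1]^3$ of at most $C$ points such that $\mathbb E\operatorname{dist}(x,Q)^2\le\sigma^2$ for all $x\in[0,1]^3$.*

*Proof.* Suppose first that $4\le C\le7$. Work in $[-1,1]^3$, which doubles distances, and put $b=6/(C+4)$. Start with the vertices of $[-b,b]^3$. Choose an axis uniformly, and then choose uniformly $8-C$ of the four edges parallel to it. Replace the two ends of each chosen edge by its midpoint. This leaves $C$ points.

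Given $y\in[-1,1]^3$, let $q$ be what becomes of a fixed vertex nearest to $y$. Each coordinate of that vertex is kept with probability $1-(8-C)/12=1/(2b)$, and otherwise becomes $0$. Hence

$$
\mathbb E(y_i-q_i)^2=y_i^2-|y_i|+b/2\le b/2.
$$

In the unit cube this gives $\sigma^2=9/(4(C+4))$. The AM–GM inequality gives $\frac C2+\frac C2+4>3C^{2/3}$, so $\sigma<r$.

Now suppose that $C\ge8$. For $k\ge1$ put

$$
n_k=k^2+(k-1)^2,\qquad e=\frac1{2n_k},\qquad u=(2k-1)e.
$$

Then $(2k-1)u+e=1$ and $u^2+e^2=1/(2n_k)$. For $0\le i\le2k-1$, let $(a_i,b_i)$ be $(iu+e,\,iu)$ if $i$ is even and $(iu,\,iu+e)$ if $i$ is odd.

The intervals $[b_i,b_{i+1}]$ cover $[0,1]$. On each, the convex function $(x-a_i)^2+(x-a_{i+1})^2$ equals $u^2+e^2$ at both ends. Let $U_k\subset[0,1]$ consist of the $k$ even-indexed or the $k$ odd-indexed points $a_i$, with equal probability. Then

$$
\mathbb E\operatorname{dist}(x,U_k)^2\le\frac1{4n_k}\qquad(0\le x\le1).\tag{4}
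$$

The product $Q=U_j\times U_k\times U_l$ therefore gives $\sigma^2=3/(4H)$, where $H$ is the harmonic mean of $n_j,n_k,n_l$. We need $jkl\le C$ and $H^3>C^2$.

For $C\ge64$, take $j=k=l=\lfloor\sqrt[3]C\rfloor\ge4$. Then $H=n_k\ge(k+1)^2>C^{2/3}$. The table covers the remaining values.

| $C$ | $(j,k,l)$ | $H\ge$ | $H^3\ge$ | $C^2\le$ |
|---|---|---|---|---|
| 8–11 | (2,2,2) | 5 | 125 | 121 |
| 12–15 | (2,2,3) | 6.2 | 238 | 225 |
| 16–17 | (2,2,4) | 6.8 | 314 | 289 |
| 18–23 | (2,3,3) | 8.4 | 592 | 529 |
| 24–26 | (2,3,4) | 9 | 729 | 676 |
| 27–44 | (3,3,3) | 13 | 2197 | 1936 |
| 45–63 | (3,3,5) | 16 | 4096 | 3969 |

∎

*Proof of Theorem 2.* Theorem 1 covers $C=1$. For $C\ge3$, it suffices to find for each $S$ a list $t_1,\dots,t_C$ in the cube, repetitions allowed, for which both averages in (1) are strictly below $r$. Indeed, fix $C$ disjoint dense sequences and define $\Phi$ as in (3). Both averages are continuous in the list, so we may replace each $t_m$ by a nearby term $p_{m,c_m}$ and set $\Psi(S)=c$.

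**Case $C\ge4$.** Averaging Lemma 2 over $S$ gives a fixed $Q$ with $\frac1N\sum_{x\in S}\operatorname{dist}(x,Q)^2\le\sigma^2$. Cluster $S$ by nearest point of $Q$, and apply Lemma 1 to each nonempty cluster with $\rho=\sigma$. Complete the list with points of $S$.

Every listed point is within $\sigma$ of $S$. The mean distance from $S$ to the list is at most

$$
\frac1N\sum_{x\in S}\frac{\operatorname{dist}(x,Q)^2+\sigma^2}{2\sigma}\le\sigma<r.
$$

**Case $C=3$.** Work in $[-1,1]^3$, where the target is $2r=3^{1/6}>1.2$. Label the closed octants by sign vectors $\varepsilon\in\{\pm1\}^3$, and divide them into three groups.

| Group $i$ | Octants | Center $p_i$ | $\rho_i$ |
|---|---|---|---|
| 1 | the four with $\varepsilon_3=-1$ | $(0,0,-0.85)$ | 1.4 |
| 2 | $(-1,-1,1),\ (1,-1,1),\ (-1,1,1)$ | $(-0.5,-0.5,0.85)$ | 1.5 |
| 3 | $(1,1,1)$ | $(1,1,1)$ | 0.7 |

Put $h_i(v)=\varphi_{\rho_i}(\sqrt v)$. For $\varepsilon$ in group $i$, define the cost $w(\varepsilon,y)=h_i(\|y-p_i\|^2)$. We claim that whenever $y$ lies in octant $\varepsilon$,

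$$
\frac1{48}\sum_g w(g\varepsilon,gy)\le1.2,\tag{5}
$$

where $g$ runs over the symmetries of the cube.

By symmetry, take $\varepsilon=(1,1,1)$. The left side of (5) is convex in $y$, so it suffices to check $y\in\{0,1\}^3$. If $y$ has $j$ ones, the left side is the mean cost of the $8\binom3j$ pairs $(\varepsilon',y')$ in which $y'$ is obtained from $\varepsilon'$ by zeroing $3-j$ entries. Their total costs are as follows.

| $j$ | Group 1 | Group 2 | Group 3 | Total at most |
|---|---|---|---|---|
| 0 | $4h_1(0.7225)$ | $3h_2(1.2225)$ | $h_3(3)$ | $3.4+3.3171+2.4929<9.6$ |
| 1 | $4h_1(0.0225)+8h_1(1.7225)$ | $3h_2(0.5225)+4h_2(1.2225)+2h_2(3.2225)$ | $3h_3(2)$ | $11.1+10.2399+5.3358<28.8$ |
| 2 | $8h_1(1.0225)+4h_1(2.7225)$ | $4h_2(0.5225)+h_2(1.2225)+2h_2(2.5225)+2h_2(3.2225)$ | $3h_3(1)$ | $14.7792+10.8275+3.1929<28.8$ |
| 3 | $4h_1(2.0225)$ | $h_2(0.5225)+2h_2(2.5225)$ | $h_3(0)$ | $5.6896+3.9047+0<9.6$ |

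This proves (5). Assign each point of $S$ to an octant containing it. By (5), after applying a suitable symmetry, the mean cost over $S$ is at most $1.2$.

Apply Lemma 1 to the points of each group, with its $p_i$ and $\rho_i$, and use any point of $S$ for an empty group. The first average in (1) is then at most $1.2$. The second is at most $(1.4+1.5+0.7)/3=1.2$.

**Case $C=2$.** Let $S=\{0,1\}^3$, with vertices written as binary strings. Any two output points split $S$ into two classes by nearest point, with all ties given to the first output point. A smaller class $A$ has at most four vertices and is a strict or weak sublevel set of a linear function $\ell$. By a symmetry of the cube, we may assume that the coefficients of $\ell$ are nonnegative and nondecreasing. Then

$$
\ell(000)\le\ell(100)\le\ell(010)\le\ell(110),\,\ell(001)\le\ell(101)\le\ell(011)\le\ell(111),
$$

so $A$ is one of the six sets in the table below.

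We use three lower bounds for the sum of distances from one point to a block of vertices. For a pair, the sum is at least their distance. For a triple, it is at least half the perimeter. For a vertex together with $j\in\{2,3\}$ of its neighbors, it is at least

$$
L_j=j^{-1/2}+\sqrt{(j^2-1)(1-1/j)},\qquad L_2>1.93,\quad L_3>2.88.
$$

To prove the last bound, project the point onto the affine span of the block and average over permutations of the neighbors. Neither step increases the sum. The point now lies on the line from the neighbors' centroid toward the vertex, at some signed distance $s$ from that centroid. The sum is at least $j^{-1/2}-s+j\sqrt{s^2+1-1/j}$, which is at least $L_j$ by Cauchy–Schwarz.

In each row below, the blocks are disjoint and each lies within one class.

| $A$ | Blocks | Total distance at least |
|---|---|---|
| $\emptyset$ | four long diagonals | $4\sqrt3$ |
| $\{000\}$ | $\{010,101\},\{001,110\},\{100,011,111\}$ | $2\sqrt3+(1+\sqrt2+\sqrt3)/2$ |
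| $\{000,100\}$ | $A,\{010,101\},\{110,011\},\{001,111\}$ | $1+\sqrt3+2\sqrt2$ |
| $\{000,100,010\}$ | $A,\{110,001\},\{111,101,011\}$ | $2L_2+\sqrt3$ |
| $\{000,100,010,110\}$ | two face diagonals in each class | $4\sqrt2$ |
| $\{000,100,010,001\}$ | $A,\ S\setminus A$ | $2L_3$ |

Every total exceeds $5.52$. Hence $d(S,T)>5.52/8=0.69$ for every $T\in\mathcal X_2$, whereas $r=\sqrt3/2^{4/3}<0.688$. ∎

## V. Conclusions

The reconstruction bound of [1] follows from one rule: start each output point at a grid point, and stop it at the first term of its sequence that is close to the input. For every code length treated in [1], this rule gives the stated constant, exactly $C$ distinct output points, and an explicit folding decoder. Read as a statement about all code lengths, the bound has exactly one exception, $C=2$.
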